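# The Sample Complexity of Nuclear Norm Rank Aggregation for Every Score Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gleich and Lim rank $n$ items by completing the skew-symmetric matrix of their score differences. They prove that nuclear norm minimization recovers this matrix from $O(n\nu\log^2 n)$ random samples, where the coherence $\nu$ measures the most extreme score. Recent work on general matrices lowers the count to $O(n\nu\log n)$, which is optimal for the worst score vector. We determine the number of samples needed for each individual score vector, up to an absolute constant factor. The answer is the largest of three explicit quantities. For scores drawn from any law with finite variance it has order $n(\nu+\log n)$, so the product in the known bound becomes a sum. For other scores it is set by a large group of items that cannot be recovered together, although no single item is an obstacle.

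**Keywords:** rank aggregation, matrix completion, sample complexity, Hall's condition

## 1 Introduction

A common way to rank items from pairwise comparisons is to fit a score to each item and sort the scores. If item $i$ has score $s_i$, the ideal comparison of $i$ with $j$ is $s_i-s_j$. These differences form a skew-symmetric matrix of rank two, and usually few of them are measured. Gleich and Lim (2011) proposed filling in the rest by minimizing the nuclear norm.

Their recovery theorem concerns a centered score vector $s$ and the parameter
$$\theta=\max_i s_i^2\,/\,s^Ts .$$
It states that $O(n\nu(1+\beta)\log^2n)$ random samples give exact recovery with probability $1-n^{-\beta}$, where the coherence $\nu$ lies between $n\theta$ and $4n\theta$. Hariri (2026) and Yan et al. (2026) have since proved bounds for general matrices that give $O(n\nu\log n)$ here. No bound depending only on $n$ and $\nu$ has a better order.

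Coherence, however, records a single score. Vectors with comparable coherence can need sample sizes that differ by a factor of order $\log n$. We replace coherence by a quantity $p_*$, computed from the sorted scores, and prove that a sampling rate of order $p_*$ is both necessary and sufficient (Theorem 6). Table 1 gives examples.

**Table 1.** Order of the sample count for exact recovery. The middle columns are sufficient. The last column is necessary and sufficient (§6).

| Scores | Gleich and Lim | Best general bound | This paper |
|---|---|---|---|
| uniform | $n\log^2n$ | $n\log n$ | $n\log n$ |
| normal | $n\log^3n$ | $n\log^2n$ | $n\log n$ |
| exponential | $n\log^4n$ | $n\log^3n$ | $n\log^2n$ |
| Pareto, index $a>2$ | $n^{1+2/a}\log^2n$ | $n^{1+2/a}\log n$ | $n^{1+2/a}$ |
| two scales, $n^{-1/2}\le v\le1$ | $n^{3/2}\log^2n$ | $n^{3/2}\log n$ | $n^{3/2}\log(2/v)$ |

**Our contributions.**

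- We find the recovery threshold of every score vector up to an absolute constant, with no incoherence assumption.
- We find its dependence on the failure probability $\delta$ for all $\delta\in[e^{-1/\theta},1/2]$.
- We save a factor $\log n$ over the best general bound for normal, exponential and Pareto scores.
- We identify an obstruction that involves many items at once and is invisible in any single row.

**Notation.** The vector of ones is $\mathbf e$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The rows of an $n\times2$ matrix $h$ are vectors $h_i\in\mathbb R^2$. For weights $\pi$ and a set $T$, we put $\pi(T)=\sum_{j\in T}\pi_j$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

Section 2 fixes the model and defines $p_*$. Section 3 develops the deterministic tools, and Section 4 discusses related work. Section 5 states and proves the theorem, and Section 6 evaluates it on examples.

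## 2 Pairwise Samples and Score Profiles

Let $s$ be nonconstant. Shifting and scaling do not affect recovery, so assume $s^T\mathbf e=0$ and $s^Ts=n$, and put
$$Y=(s\mathbf e^T-\mathbf es^T)/n .$$
The sample is a graph $\Omega$ on the items that contains each pair independently with probability $p$. We solve
$$\text{minimize }\|X\|_*\quad\text{subject to}\quad X=-X^T,\quad X_{ij}=Y_{ij}\ \text{ for }\{i,j\}\in\Omega. \tag{1}$$
*Recovery* means that $Y$ is the unique solution. Adding edges preserves recovery. Let $p_\delta(s)$ be the least rate at which recovery fails with probability at most $\delta$. In the model of Gleich and Lim, rate $p$ corresponds to $pn^2$ samples; §6.1 gives the translation.

Let $c$ be any median of the scores and put $\alpha_i=s_i-c$. Number the items so that $|\alpha_1|\ge\dots\ge|\alpha_n|$. For integers $k\ge0$, define
$$V(k)=\sum_{j>k}\alpha_j^2 .$$
This is the variation left after the $k$ most extreme items are removed. A median is within one standard deviation of the mean, so
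$$|c|\le1,\qquad n\le V(0)\le2n,\qquad n\theta\ge1,\qquad \alpha_1^2\le4n\theta. \tag{2}$$

For $0<\delta\le1/2$, with the convention $1/0=\infty$, set
$$\phi=\max_{1\le r\le n}\ \min_{0\le k<n}\ \max\left\{\frac{\log(r/\delta)}{k+1},\ \frac{1+c^2\alpha_r^2}{V(k)}\right\},$$
$$\psi=\max_{1\le k\le n}\ \frac1k\log\frac{n}{4+4V(k)},$$
$$p_*(s,\delta)=\min\{1,\ \max(\theta,\phi,\psi)\}.$$

Each term describes a way to fail. Well below rate $\theta$, the most extreme item has too few comparisons. Well below rate $\phi$, some item may be compared only with items of nearly equal score. Well below rate $\psi$, the number of items that miss the $k$ most extreme ones, about $ne^{-pk}$, exceeds the variation $V(k)$ that they must share.

## 3 Certificates for the Nuclear Norm

Write
$$U=\frac{1}{\sqrt n}\begin{bmatrix}\mathbf e&s\end{bmatrix},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad P=UU^T,\qquad Q=I-P .$$
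Then $U^TU=I$ and $Y=UJU^T$, so $\|Y\|_*=\|Y\|_F^2=2$. Let $u_i$ and $v_i$ be the rows of $U$ and $UJ$. The leverages $\ell_i=|u_i|^2=|v_i|^2$ satisfy
$$1/n\le\ell_i\le2\theta,\qquad \sum_i\ell_i=2,\qquad\sum_i\ell_i^2\le4\theta .$$

We start from the dual certificate method of Candès and Recht (2009). For skew-symmetric matrices of rank two, it needs no separate injectivity condition.

**Lemma 1.** *Consider skew-symmetric matrices $\Lambda$ that are supported on $\Omega$ and satisfy $\Lambda U=UJ$. If one of them has $\|Q\Lambda Q\|<1$, then recovery holds. If recovery holds, then one of them has $\|\Lambda\|\le1$.*

*Proof.* Any such matrix equals $Y+Q\Lambda Q$. Let $X$ be feasible with $\|X\|_*\le2$. Then
$$2=\langle\Lambda,X\rangle=\langle Y,X\rangle+\langle Q\Lambda Q,X\rangle\le\|PXP\|_*+\|Q\Lambda Q\|\,\|QXQ\|_* .$$
Since $\|PXP\|_*+\|QXQ\|_*\le\|X\|_*\le2$, we get $QXQ=0$ and $\langle Y,X\rangle=2$. The nonzero singular values of $X$ come in equal pairs, so $\|X\|_F^2\le\|X\|_*^2/2\le2$. Hence $\|X-Y\|_F^2\le0$.

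Conversely, if $Y$ is optimal, some subgradient of the nuclear norm at $Y$ is orthogonal to all feasible directions. Its skew-symmetric part $\Lambda$ is supported on $\Omega$ and satisfies $\|\Lambda\|\le1$ and $\langle\Lambda U,UJ\rangle=\langle\Lambda,Y\rangle=2$. As $\|\Lambda U\|_F^2\le2$, this forces $\Lambda U=UJ$. ∎

The second half gives a weighted form of the marriage condition of Hall (1935). Put $y_i=1+cs_i=1+c^2+c\alpha_i$, and let $\Gamma(S)$ be the set of items with a neighbor in $S$.

**Lemma 2.** *If recovery holds, every set $S$ of items satisfies*
$$\sum_{i\in S}s_i^2\le|\Gamma(S)|\qquad\text{and}\qquad\sum_{i\in S}y_i^2\le\sum_{j\in\Gamma(S)}\alpha_j^2 .$$

*Proof.* The contraction in Lemma 1 has $\Lambda\mathbf e=s$ and $\Lambda s=-\mathbf e$, so $\Lambda\alpha=-y$. The coordinates of $\Lambda x$ in $S$ depend only on the coordinates of $x$ in $\Gamma(S)$. ∎

We will twice use the following consequence of the Cauchy–Schwarz inequality. If row $M_i$ of a matrix $M$ is supported on $T_i$, then
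$$\|M\|^2\le\max_j\sum_{i:\,j\in T_i}|M_i|^2. \tag{3}$$

### 3.1 Cores

At the rates we consider, a constant fraction of the items may have atypical neighborhoods. We therefore isolate a well-behaved part of the graph.

**Definition 3.** Given a graph and a number $q>0$, let $A_{ij}=1/q$ on edges and $A_{ij}=0$ elsewhere. A set $\mathcal C$ of items is an *$\varepsilon$-core* if:

- (a) $\ell(\mathcal C^c)\le\varepsilon$;
- (b) the matrix $N=[\sqrt{\ell_i\ell_j}\,(A_{ij}-1)]_{i,j\in\mathcal C}$ has $\|N\|\le\varepsilon$;
- (c) for each $i\in\mathcal C$, the matrix $G_i=\sum_{j\in\mathcal C}A_{ij}u_ju_j^T$ has $\|G_i-I\|\le\varepsilon$.

Applying (b) to each coordinate shows that, for vectors $x_i,x'_j$ in any Euclidean space,
$$\Big|\sum_{i,j\in\mathcal C}N_{ij}\langle x_i,x'_j\rangle\Big|\le\varepsilon\Big(\sum_i|x_i|^2\Big)^{1/2}\Big(\sum_j|x'_j|^2\Big)^{1/2}. \tag{4}$$

The next lemma says that a core can correct a residual exactly, at a cost that does not grow with $n$.

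**Lemma 4.** *Let $\mathcal C$ be an $\varepsilon$-core with $\varepsilon\le10^{-4}$. Let $z\in\mathbb R^{n\times2}$ vanish outside $\mathcal C$, with $U^Tz$ skew-symmetric and $|z_i|\le|u_i|$ for all $i$. Then $z=\Lambda U$ for a skew-symmetric $\Lambda$ supported on the edges inside $\mathcal C$, with $\|\Lambda\|\le12000$.*

*Proof.* All indices range over $\mathcal C$. By (c), $\sum_jA_{ij}\ell_j\le3$. Let $\mathcal L$ be the space of $h\in\mathbb R^{n\times 2}$ that vanish outside $\mathcal C$ and have $U^Th$ skew-symmetric. Define $H_{ij}=h_i\cdot u_j-h_j\cdot u_i$ and the seminorm
$$\mathcal E(h)=\sum_{i,j}A_{ij}|u_i||u_j||H_{ij}| .$$
We claim that
$$\mathcal E(h)\ge\frac1{2000}\sum_i|u_i||h_i|\qquad\text{for }h\in\mathcal L. \tag{5}$$

Put $f_i=|h_i|/|u_i|$ and scale so that $\sum_i\ell_if_i=1$. Let $S=\{i:f_i>32\}$ and $\eta=\sum_{i\in S}\ell_if_i$.

First consider the rows in $S$. We have
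$$|H_{ij}|\ge|h_i\cdot u_j|-\min(|h_i\cdot u_j|,|h_j\cdot u_i|)\ge|h_i\cdot u_j|-|u_i||u_j|\sqrt{f_if_j}.$$
By (c), $\sum_jA_{ij}|u_j||h_i\cdot u_j|\ge h_i^TG_ih_i/|h_i|\ge(1-\varepsilon)|h_i|$. By (b),
$$\sum_{i\in S}\sum_jA_{ij}\ell_i\ell_j\sqrt{f_if_j}\le\frac{\eta}{\sqrt{32}}\cdot\sqrt2+\varepsilon\sqrt\eta\le\frac\eta4+\varepsilon .$$
Together these give $\mathcal E(h)\ge\eta/2-\varepsilon$.

Next let $h'$ be $h$ with its rows in $S$ set to zero, and define $H'$ accordingly. Then $\mathcal E(h')\le\mathcal E(h)+6\eta$ and $|H'_{ij}|\le64|u_i||u_j|$. Use (c), and use (4) with the matrices $x_i=h'_iu_i^T/|u_i|$ and $x'_j=x_j^T$. This gives
$$64\,\mathcal E(h')\ge\sum_{i,j}A_{ij}(H'_{ij})^2\ge2(1-2\varepsilon)\|h'\|_F^2-2\operatorname{trace}\big((U^Th')^2\big).$$
The symmetric part of $U^Th'$ equals that of $U^T(h'-h)$, which has Frobenius norm at most $\eta$. So the trace is at most $\eta^2$. Also $\|h'\|_F^2\ge(1-\eta)^2/2$ by Cauchy–Schwarz. Thus
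$$64(\mathcal E(h)+6\eta)\ge\tfrac12-3\eta .$$
Substituting $\eta\le2\mathcal E(h)+2\varepsilon$ gives $838\,\mathcal E(h)\ge\frac12-774\varepsilon$, which proves (5).

Now let $\Lambda$ range over the skew-symmetric matrices on $\mathcal C\times\mathcal C$ with $|\Lambda_{ij}|\le4000A_{ij}|u_i||u_j|$. The products $\Lambda U$ form a compact convex subset of $\mathcal L$. Since $\langle\Lambda U,h\rangle=\frac12\sum_{i,j}\Lambda_{ij}H_{ij}$, its support function at $h\in\mathcal L$ is $2000\,\mathcal E(h)\ge\langle z,h\rangle$. Hence the set contains $z$. The Schur test with the vector $(|u_i|)$ gives $\|\Lambda\|\le3\cdot4000$. ∎

## 4 Other Approaches

Gleich and Lim derive their theorem from Gross (2011). For a matrix of rank $r$ and incoherence $\mu$, Chen (2015) showed that $O(\mu rn\log^2n)$ entries suffice. Ding and Chen (2020) reached $O(\mu r\log(2\mu r)\,n\log n)$. The closest results to ours are those of Hariri (2026) and Yan et al. (2026), who prove $O(\mu rn\log n)$. In our problem $\mu r=1+n\theta$.

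This last bound matches the lower bound of Candès and Tao (2010), which comes from a specially chosen matrix with a poorly observed row. Our lower bound through $\phi$ adapts their missed-row idea. We do not know of an earlier result that matches upper and lower bounds for each score vector, or of an earlier counterpart to $\psi$.

Other methods change the sampling or the estimator. Chen et al. (2015) complete coherent matrices by sampling according to leverage. For ranking, d'Aspremont et al. (2021) analyze spectral estimators and discuss completion as a preprocessing step. We keep uniform sampling and the plain nuclear norm.

Several ingredients of our proof are borrowed. Le et al. (2015) use Grothendieck factorization to find a large, well-concentrated part of a sparse random graph. Repeatedly deleting vertices to reach a core goes back at least to Alon and Kahale (1997). Conditions on the Gram matrix of a neighborhood appear in Bhojanapalli and Jain (2014) and Gamarnik et al. (2017). Amplifying a success probability with independent copies of the sample is the argument of Bollobás and Thomason (1987).

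## 5 Recoverability

We need three known facts about the norm $\|W\|_{\infty\to1}=\max\{x^TWx':x,x'\in\{\pm1\}^n\}$.

**Theorem 5 (known results).**

1. *(Grothendieck factorization; see Tropp 2009.) For every real $n\times n$ matrix $W$ there are probability vectors $a,a'$ such that $W=\operatorname{diag}(a)^{1/2}\,T\,\operatorname{diag}(a')^{1/2}$ with $\|T\|\le2\|W\|_{\infty\to1}$.*
2. *(Gittens and Tropp 2009.) If $W$ has independent centered entries, then*
$$\mathbb E\|W\|_{\infty\to1}\lesssim\sum_i\Big(\sum_j\mathbb EW_{ij}^2\Big)^{1/2}+\sum_j\Big(\sum_i\mathbb EW_{ij}^2\Big)^{1/2}.$$
3. *(Talagrand's inequality, in the form of Klein and Rio 2005.) Suppose also that $|W_{ij}|\le B$ and $\sum_{i,j}\mathbb EW_{ij}^2\le v$. With $E=\mathbb E\|W\|_{\infty\to1}$, for all $x>0$,*
$$\Pr\{\|W\|_{\infty\to1}\ge E+x\}\le\exp\Big(-\frac{x^2}{2v+4BE+3Bx}\Big).$$

Our main result is the following.

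**Theorem 6.** *There is an absolute constant $C$ such that, for every $n\ge2$, every nonconstant score vector $s$, and every $\delta\in[e^{-1/\theta},1/2]$,*
$$\frac{p_*(s,\delta)}{136}\ \le\ p_\delta(s)\ \le\ C\,p_*(s,\delta).$$
*The lower bound holds for all $\delta\in(0,1/2]$.*

Since $\theta\le1$, the value $\delta=1/2$ is allowed for every $s$. A value $\delta=n^{-\beta}\le 1/2$ is allowed whenever $\beta\theta\log n\le1$. When that inequality fails, the bounds based on coherence already ask for every pair.

### 5.1 The lower bound

Let $0<p<p_*$, and sample at rate $q=p/34$. We show that recovery fails with probability at least $\delta/5$. This is enough. If the failure probability at rate $q/4$ were at most $\delta$, four independent samples would show that at rate $q$ it is at most $\delta^4<\delta/5$.

We use one second moment estimate. Suppose each event $E_i$ is decreasing and depends only on the edges at item $i$. For $i\ne j$, conditioning on the pair $\{i,j\}$ gives
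$$\Pr(E_i\cap E_j)\le(1-q)^{-2}\Pr(E_i)\Pr(E_j)\le2\Pr(E_i)\Pr(E_j).$$
If $F$ counts the events that occur and $\mu=\mathbb EF$, the Paley–Zygmund inequality yields
$$\Pr\{F>x\mu\}\ge(1-x)^2\frac{\mu}{1+2\mu}\qquad(0\le x<1). \tag{6}$$
An item has no neighbor among the first $k$ items with probability at least $(1-q)^k\ge e^{-pk}$. Also, at least $n/2$ items have $c\alpha_i\ge0$, and these have $y_i\ge1$.

*Case $p<\theta$.* Take an item with $s_i^2=n\theta$. By Markov's inequality, its degree is below $s_i^2$ with probability at least $33/34$. Lemma 2 then rules out recovery.

*Case $p<\phi$.* For some $r$, the numbers $k=\lfloor\log(r/\delta)/p\rfloor$ and $b=1+c^2\alpha_r^2$ satisfy $pV(k)<b$. At least $r/2$ items have $y_i^2\ge b/17$. Indeed, if $|c\alpha_r|\ge4$, the first $r$ items have $|y_i|\ge|c\alpha_r|/2$. Otherwise $b\le17$, and the items with $y_i\ge1$ qualify.

For each such item, let $E_i$ be the event that it has no neighbor among the first $k$ items and that its other neighbors have $\sum\alpha_j^2<b/17$. The two requirements are independent. By Markov's inequality, $\Pr(E_i)\ge\delta/(2r)$, so $\mu\ge\delta/4$. By (6), some $E_i$ occurs with probability at least $\delta/5$. Then $S=\{i\}$ violates Lemma 2.

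*Case $p<\psi$.* Choose $k$ with $4+4V(k)<ne^{-pk}$. Let $S$ consist of the items with $y_i\ge1$ and no neighbor among the first $k$. Its expected size is $\mu>2+2V(k)$. By (6), $|S|>V(k)$ with probability at least $1/10\ge\delta/5$. Since $\Gamma(S)$ avoids the first $k$ items, $S$ violates Lemma 2. ∎

### 5.2 A core exists

For the upper bound we use three absolute constants, chosen in this order: $\gamma$ small, then $\varepsilon$ small in terms of $\gamma$, then $L\ge1024$ large in terms of both. The constants hidden by $\lesssim$ do not depend on them.

Fix $p>\max(\theta,\phi,\psi)$ and put $q=Lp$. We prove $p_\delta\le5q$, so we may assume $5q\le1$. Take one random graph and two random loopless directed graphs, all independent and each of rate $q$. With directions ignored, their union is a random graph of rate at most $5q$. It suffices to build a certificate on this union.

The undirected graph supplies a core. One directed graph solves the equations of $\Lambda U=UJ$ for items outside the core. By skew-symmetry, this disturbs the equations of their neighbors. The other directed graph moves that disturbance into the core, where Lemma 4 removes it.

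We will repeatedly use $e^{-4/\theta}\le\delta^4\le\delta/8$.

**Lemma 7.** *With probability at least $1-e^{-4/\theta}$, the undirected graph has an $\varepsilon$-core.*

*Proof.* Let $W_{ij}=\ell_i\ell_j(A_{ij}-1)$ and $\xi=\varepsilon^2/64$. Apply Theorem 5 to the strict upper triangle of $W$. Its expected norm is $\lesssim(\theta/q)^{1/2}\le L^{-1/2}$, and we may take $B=4\theta/L$ and $v=16\theta/L$. The diagonal contributes at most $4\theta\le4/L$. So for large $L$, we have $\|W\|_{\infty\to1}\le\xi^2$ with the stated probability.

Factor $W$ as in Theorem 5, and let $S=\{i:\max(a_i,a'_i)\le\ell_i/\xi\}$. Then $\ell(S^c)\le2\xi$. The matrix $N$ of Definition 3, formed on $S$, has norm at most $2\xi$. Consequently the matrices $F_i=\sum_{j\in S}(A_{ij}-1)u_ju_j^T$ satisfy
$$\sum_{i\in S}\ell_i\|F_i\|_F^2\le8\xi^2 .$$
The set $\mathcal B_0=\{i\in S:\|F_i\|>\varepsilon/4\}$ therefore has $\ell(\mathcal B_0)\le\varepsilon/16$.

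Start from $\mathcal B=\mathcal B_0$. As long as some $i\in S\setminus\mathcal B$ has $\sum_{j\in\mathcal B}A_{ij}\ell_j>\varepsilon/2$, add it to $\mathcal B$. Suppose $\ell(\mathcal B)$ reaches $\varepsilon/8$, and consider the first such time. Each $\ell_i$ is at most $2/L\le\varepsilon/16$, so $\ell(\mathcal B)\le3\varepsilon/16$. The added items carry at least half of $\ell(\mathcal B)$. Hence
$$\tfrac\varepsilon2\,\ell(\mathcal B)\le\sum_{i,j\in\mathcal B}A_{ij}\ell_i\ell_j\le\ell(\mathcal B)^2+2\xi\,\ell(\mathcal B),$$
which is impossible. So the process ends with $\ell(\mathcal B)<\varepsilon/8$.

The set $\mathcal C=S\setminus\mathcal B$ satisfies (a) and (b). For $i\in\mathcal C$,
$$G_i-I=F_i-\sum_{j\notin S}u_ju_j^T-\sum_{j\in\mathcal B}A_{ij}u_ju_j^T$$
has norm at most $\varepsilon/4+2\xi+\varepsilon/2\le\varepsilon$. ∎

From now on we condition on the undirected graph and fix a core $\mathcal C$.

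### 5.3 Pools of comparison partners

An item that misses the most extreme items must rely on less extreme ones. We group the possible partners into pools that carry less and less variation but are harder and harder to miss.

The inequality $p>\phi$ gives $pn>\log(n/\delta)$ and
$$pV(k)\ge1+c^2\alpha_r^2\qquad\text{whenever }pk\le\log(r/\delta). \tag{7}$$
Let $\sigma=|\alpha_{\lceil n/4\rceil}|$. By (2), $\sigma^2\le8$.

**Lemma 8.** *There are integers $0=t_0<t_1<\dots<t_D$ and probability vectors $\pi^{(1)},\dots,\pi^{(D)}$ with the following properties, where $V_m=V(2t_{m-1})$ and $1\le m\le D$.*

1. *$t_m\ge2^{m-4}/\theta$ and $16pt_D\ge\log(n/\delta)$. Also $V_{m+1}\le V_m/2$ for $m<D$.*
2. *$V_m\ge\frac n8\max(\sigma^2,e^{-2pt_{m-1}})$.*
3. *On the support of $\pi^{(m)}$, the $\alpha_j$ have a common sign and*
$$\frac1{2n}\le\pi_j^{(m)}\le16\min\Big(\frac{\alpha_j^2}{V_m},\frac1{t_m}\Big).$$
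4. *Each item lies in at most two of these supports.*

*Proof.* Let $t_m$ be the least $k$ with $V(k)\le V_m/2$. Stop at the first index $D$ with $16pt_D\ge\log(n/\delta)$.

For $m\le D$ we have $2t_{m-1}<\log(n/\delta)/(8p)<n/8$. Thus $V_m\ge n\sigma^2/8$, and (7) gives $V_m\ge1/p\ge1$. It follows that $t_m>2t_{m-1}$, so the process stops. By (2), $t_1\ge n/(2\alpha_1^2)\ge1/(8\theta)$. This proves part 1. For $m\ge2$, the inequality $p>\psi$ gives $8V_m\ge4+4V_m\ge ne^{-2pt_{m-1}}$. Since $V_1\ge n$, part 2 follows.

Set $t_{D+1}=n$. We claim that
$$\sum_{t_{m-1}<j\le t_{m+1}}\min(\alpha_j^2,V_m/t_m)\ge V_m/4 .$$
If $\alpha_{t_m}^2\ge V_m/t_m$, the terms with $j\le t_m$ contribute at least $V_m/2$. Otherwise the terms with $j\ge t_m$ contribute $V(t_m-1)-V(t_{m+1})\ge V_m/2-V_m/4$.

Keep the terms of the sign class with the larger total. Discard those smaller than $1/(2n)$ times that total. The remaining terms sum to at least $V_m/16$, and normalizing them gives $\pi^{(m)}$. ∎

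We add two central pools. Let $\pi^+$ and $\pi^-$ be uniform on the items $j\ge\lceil n/4\rceil$ with $\alpha_j\ge0$ and with $\alpha_j\le0$, respectively. Each is supported on at least $n/4$ items, all with $|\alpha_j|\le\sigma$. A *pool* is any of these $D+2$ probability vectors. Every entry of every pool is at most $128\theta\le q/8$.

Define
$$w_i=\frac{1+\alpha_i^2}{n},\qquad b_i=1+\frac{c^2+\sigma^2}{9}\alpha_i^2,\qquad\kappa_m^2=4^{-m}+\min\Big(\frac{5pV_m}{b_1},\frac{b_1}{5pV_m}\Big).$$
By (2), $\ell_i/3\le w_i\le3\ell_i$, $w_i\le5\theta$ and $b_i\le nw_i$. Since $V_m$ at least halves at each step, $\sum_m\kappa_m^2\le5$.

Call item $i$ *eligible* for pool $m\in\{1,\dots,D\}$ if $2pt_{m-1}\le\log(i/\delta)$. Every item is eligible for pool 1. Its last eligible pool $m(i)$ satisfies
$$16\,p\,t_{m(i)}\ge\log(i/\delta). \tag{8}$$
The *cost* of serving item $i$ from pool $m$ is
$$g_{im}=w_i+\frac{b_i}{V_m}+\frac1{\kappa_m}\sqrt{\frac{w_ib_i}{V_m}} .$$

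**Lemma 9.** *If $i$ is eligible for pool $m$, then $g_{im}\le15p$ and $g_{im}\le2^{m+3}e^{2pt_{m-1}}w_i$.*

*Proof.* By (7), $1+c^2\alpha_i^2\le pV_m$. By (2) and Lemma 8, $\sigma^2\alpha_i^2\le32pV_m$. Hence $b_i\le5pV_m$, and the first two terms of $g_{im}$ are each at most $5p$.

The ratio $w_i/b_i$ is nondecreasing in $\alpha_i^2$, because $c^2+\sigma^2\le9$. Therefore
$$w_ib_i\le\frac{w_1}{b_1}\min(5pV_m,b_1)^2\le5pV_mw_1\kappa_m^2\le25p^2V_m\kappa_m^2 .$$
So the third term is also at most $5p$. The second bound follows from $b_i\le nw_i$, $\kappa_m\ge2^{-m}$ and $n/V_m\le8e^{2pt_{m-1}}$. ∎

### 5.4 Relays

Members of a pool may receive disturbances much larger than Lemma 4 allows. We give them the enlarged weights
$$\omega_j=\ell_j+\sum_{m=1}^D\kappa_m^2\pi_j^{(m)}.$$
These satisfy $\sum_j\omega_j\le7$ and $\omega_j\le642\theta\le q$.

**Lemma 10.** *With probability at least $1-e^{-4/\theta}$, the first directed graph determines a set $\mathcal R$ of items, called relays, with these properties.*

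1. *Every pool $\pi$ has $\pi(\mathcal R)\ge1/2$.*
2. *Let $z\in\mathbb R^{n\times2}$ vanish outside $\mathcal R$, with $|z_j|\le\sqrt{\omega_j}$. Then there is a matrix $R$, supported on arcs that end in $\mathcal C$, such that $RU=z$, $\|R\|\lesssim1$ and $|(R^TU)_k|\lesssim|u_k|$ for all $k$.*

*Proof.* Give each $k\in\mathcal C$ a counter, initially zero, and call $k$ open while its counter is at most $112$. Process all items $j=1,\dots,n$ in turn. Reveal the arcs leaving $j$, let $T_j$ be its open out-neighbors in $\mathcal C$, and put
$$\widetilde G_j=\frac1q\sum_{k\in T_j}u_ku_k^T .$$
If $\frac14I\preceq\widetilde G_j\preceq2I$, declare $j$ a relay and add $\omega_j/q$ to each counter in $T_j$.

No counter exceeds $113$. The sum of the counters, weighted by $\ell$, is at most $\sum_{j\in\mathcal R}\omega_j\operatorname{trace}\widetilde G_j\le28$. So the closed items always have total leverage at most $1/4$. Given the past, it follows that
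$$\tfrac12I\preceq\mathbb E\widetilde G_j\preceq I,\qquad\mathbb E\|\widetilde G_j-\mathbb E\widetilde G_j\|_F^2\le\sum_k\ell_k^2/q\le4/L .$$
By Chebyshev's inequality, $j$ fails to be a relay with conditional probability at most $64/L\le\varepsilon$.

Let $\pi$ be a pool with entries at most $B$. Convexity and successive conditioning give $\mathbb E\,\varepsilon^{-\pi(\mathcal R^c)/B}\le e^{1/B}$. Hence
$$\Pr\{\pi(\mathcal R^c)>1/2\}\le(e\sqrt\varepsilon)^{1/B}.$$
We may take $1/B=2^{m-8}/\theta$ for pool $m$ and $1/B=1/(4\theta)$ for the central pools. For small $\varepsilon$, these probabilities sum to at most $e^{-4/\theta}$.

For part 2, set $R_{jk}=u_k^T\widetilde G_j^{-1}z_j/q$ for $j\in\mathcal R$ and $k\in T_j$. Then $RU=z$, $|R_j|^2\le4\omega_j/q$ and $|R_{jk}||u_j|\le4(\omega_j/q)|u_k|$. The bound on the counters and (3) finish the proof. ∎

We now also condition on such a set $\mathcal R$.

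### 5.5 Items outside the core

**Lemma 11.** *With probability at least $1-\delta/2$, the second directed graph supports a matrix $M$ with the following properties. Its rows vanish on $\mathcal C$, its columns vanish outside $\mathcal R$, and*
$$(MU)_i=v_i\ \ (i\notin\mathcal C),\qquad\|M\|\lesssim\sqrt\gamma,\qquad|(M^TU)_j|\lesssim\gamma\sqrt{\omega_j}\ \ (\text{all }j).$$

*Proof.* **The procedure.** Each item has one counter for each pool whose support contains it. An item is *available* in a pool if it is a relay and that counter is at most $\gamma$. The counters and a total cost $Z$ start at zero.

Process the items $i\notin\mathcal C$ in turn, revealing the arcs that leave $i$. Say that $i$ *reaches* a pool if its available out-neighbors have mass at least $q/8$ in that pool. Abort unless $i$ reaches both central pools and at least one eligible pool.

Let $m$ be the first eligible pool that $i$ reaches. Choose a set $T_i$ of available out-neighbors from it, with mass in $[q/8,q/4]$. This is possible because pool entries are at most $q/8$. In the same way, choose $T'_i$ from the central pool of the opposite sign. Put $g_i=g_{im}$. Add $g_i/q$ to the corresponding counters of the chosen items, and add $g_i$ to $Z$. Abort if $Z>\gamma/2$.

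**The procedure rarely aborts.** Before an abort, the mean of the counters under any pool is at most $Z/4\le\gamma/8$. So the items with counters above $\gamma$ have mass at most $1/8$. The available items other than $i$ therefore have mass at least $1/4$. Given the past, the Chernoff bound shows that $i$ misses

- pool $m$ with probability at most $e^{-qt_m/512}$;
- a given central pool with probability at most $e^{-qn/128}$.

By (8) and $pn>\log(n/\delta)$, an abort of the first kind has probability at most
$$\sum_{i\ge1}3(\delta/i)^{L/8192}\le\delta/4$$
for large $L$.

For the second kind, put $K=10/\gamma$ and $\lambda=K/\theta$. Set $g_i=0$ for items that are never served. Lemmas 8 and 9 give
$$\lambda g_{i1}\le80K,\qquad\lambda g_{im}\le15Kp/\theta\le120Kpt_{m-1}\quad(m\ge2\text{ eligible}).$$
An item uses pool $m\ge2$ only if it misses pool $m-1$. From $e^x\le1+xe^x$ and Lemma 9,
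$$\mathbb E[e^{\lambda g_i}\mid\text{past}]\le1+\lambda w_i\Big(16e^{80K}+\sum_{m=2}^D2^{m+3}e^{-(L/512-120K-2)pt_{m-1}}\Big).$$
Since $pt_{m-1}\ge2^{m-5}$, the sum is at most $1$ for large $L$. Also $w(\mathcal C^c)\le3\varepsilon$. For small $\varepsilon$ we obtain
$$\mathbb Ee^{\lambda Z}\le\exp(51Ke^{80K}\varepsilon/\theta)\le e^{1/\theta}.$$
Thus $\Pr\{Z>\gamma/2\}\le e^{-4/\theta}\le\delta/8$.

**The rows of $M$.** Suppose there is no abort. Fix $i\notin\mathcal C$, served from pool $\pi=\pi^{(m)}$. The equation $(MU)_i=v_i$ is equivalent to
$$\sum_jM_{ij}=s_i,\qquad\sum_jM_{ij}\alpha_j=-y_i .$$
Let $\bar\alpha$ be the mean of $\alpha_j$ over $T'_i$. Put $M_{ij}=\tau\sqrt{\pi_j}$ on $T_i$ and $M_{ij}=\zeta/|T'_i|$ on the disjoint set $T'_i$, where
$$\tau=\frac{-y_i-\bar\alpha s_i}{\sum_{j\in T_i}\sqrt{\pi_j}\,(\alpha_j-\bar\alpha)},\qquad\zeta=s_i-\tau\sum_{j\in T_i}\sqrt{\pi_j}.$$
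Both equations then hold.

Since $|\bar\alpha|\le\sigma$, the numerator of $\tau$ has absolute value $\lesssim\sqrt{b_i}$. The two pools have opposite signs, so Lemma 8 bounds the absolute value of the denominator from below by
$$\sum_{j\in T_i}\sqrt{\pi_j}\,|\alpha_j|\ge\tfrac14\sqrt{V_m}\,\pi(T_i)\ge q\sqrt{V_m}/32 .$$
Moreover $\sum_{j\in T_i}\sqrt{\pi_j}\le\sqrt{2n}\,q/4$ and $|T'_i|\ge qn/32$. Therefore
$$|\tau|\lesssim q^{-1}\sqrt{b_i/V_m},\qquad|\zeta|\lesssim\sqrt{ng_i},\qquad|M_i|^2\lesssim g_i/q .$$
For $j\in T_i$, the third term of the cost gives
$$|M_{ij}||u_i|\lesssim\frac{\sqrt{\pi_j}}q\sqrt{\frac{w_ib_i}{V_m}}\le\frac{g_i}q\,\kappa_m\sqrt{\pi_j}\le\frac{g_i}q\sqrt{\omega_j}.$$
For $j\in T'_i$, we have $|M_{ij}||u_i|\lesssim g_i/(q\sqrt n)\le(g_i/q)\sqrt{\omega_j}$.

Each item has at most four counters, and each counter ends at most $\gamma+15/L\le2\gamma$. So $\sum_{i:\,j\in T_i\cup T'_i}g_i/q\le8\gamma$ for every $j$. The bound on $M^TU$ follows, and (3) gives the bound on $\|M\|$. ∎

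### 5.6 The upper bound

Lemmas 7, 10 and 11 hold together with probability at least $1-\delta$. On this event we assemble the certificate.

Let $\Lambda_0$ have entries $A_{ij}Y_{ij}$ on $\mathcal C\times\mathcal C$ and zeros elsewhere. It is skew-symmetric, and $(\Lambda_0U)_i=G_iv_i$ for $i\in\mathcal C$. Let $U_{\mathcal C}$ be $U$ with its rows outside $\mathcal C$ set to zero. On $\mathcal C\times\mathcal C$, the entries of $\Lambda_0-U_{\mathcal C}JU_{\mathcal C}^T$ are $N_{ij}\,u_i^TJu_j/(|u_i||u_j|)$. By (4), this difference has norm at most $\varepsilon$. Also $\|QU_{\mathcal C}\|^2=\|Q(U-U_{\mathcal C})\|^2\le\varepsilon$. Hence $\|Q\Lambda_0Q\|\le2\varepsilon$.

Apply Lemma 10, rescaled, to $z=M^TU$. It gives $R$ with $RU=M^TU$, $\|R\|\lesssim\gamma$ and $|(R^TU)_k|\lesssim\gamma|u_k|$. Put
$$\Lambda_1=\Lambda_0+(M-M^T)+(R-R^T).$$
Then
$$UJ-\Lambda_1U=UJ-\Lambda_0U-MU+R^TU .$$
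This residual vanishes outside $\mathcal C$. For $i\in\mathcal C$, its row $(I-G_i)v_i+(R^TU)_i$ has norm $\lesssim(\varepsilon+\gamma)|u_i|$. Multiplying it by $U^T$ gives the skew-symmetric matrix $J-U^T\Lambda_1U$. By Lemma 4, the residual equals $\Lambda_2U$ for a skew-symmetric $\Lambda_2$, supported on the sample, with $\|\Lambda_2\|\lesssim\varepsilon+\gamma$.

The matrix $\Lambda=\Lambda_1+\Lambda_2$ is skew-symmetric and supported on the sample. It satisfies $\Lambda U=UJ$ and $\|Q\Lambda Q\|\lesssim\varepsilon+\sqrt\gamma$. For small $\gamma$ and $\varepsilon$ this norm is below $1$, and Lemma 1 gives recovery. Letting $p$ decrease to $\max(\theta,\phi,\psi)$ proves Theorem 6 with $C=5L$. ∎

## 6 Results

We now evaluate $p_*$ in three settings. By (2),
$$V(k)\ge n/2\qquad\text{for }k\le1/(8\theta), \tag{9}$$
so these $k$ contribute negative terms to $\psi$.

### 6.1 The coherence bound

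**Corollary 12.** *For every nonconstant $s$ and every $\delta\le1/2$, we have $p_\delta(s)\lesssim\theta\log(n/\delta)$.*

*Proof.* If $\delta<e^{-1/\theta}$, the right side exceeds $1$. Otherwise Theorem 6 applies. Taking $k=\lfloor1/(8\theta)\rfloor$ gives $\phi\le\max(8\theta\log(n/\delta),10\theta)$. By (9), $\psi\le8\theta\log n$. ∎

With $\delta=n^{-\beta}$ this is $O(n\nu(1+\beta)\log n)$ samples. Thus Theorem 6 contains the best general bound for these matrices.

Gleich and Lim state their theorem for the Hermitian matrix $\imath Y$, sampled in a basis of $n^2$ elements. The imaginary basis elements reveal the pairs in $\Omega$. The others reveal zeros of the real part. Recovery in their program implies recovery in (1), so our lower bound applies to it.

Conversely, suppose that (1) recovers $Y$ and that some diagonal element is sampled. The imaginary part of a Hermitian minimizer $X$ is feasible for (1) and has no larger nuclear norm, so it equals $Y$. Then $\langle\imath Y,X\rangle=2=\|X\|_*$. This forces $X$ to be a real combination of the eigenprojections of $\imath Y$ for the eigenvalues $\pm1$. Its real part is then a multiple of $P$, and the sampled diagonal entry makes that multiple zero.

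At rate $p$, no diagonal element is sampled with probability at most $e^{-np}$. Since $\phi\ge\log(n/\delta)/n$, Theorem 6 holds for their program after doubling $C$. By monotonicity, drawing exactly $pn^2$ elements, when this is an integer, at most doubles the failure probability.

### 6.2 Random scores

**Corollary 13.** *Suppose $V(\lfloor\eta n\rfloor)\ge\eta n$ for some $\eta\in(0,1)$, and let $\delta\in[e^{-1/\theta},1/2]$. Up to factors that depend only on $\eta$, the sample count $n^2p_\delta(s)$ equals*
$$\min\{n^2,\ n(\nu+\log(n/\delta))\}.$$

*Proof.* We always have $\phi\ge\log(n/\delta)/n$. Taking $k=\lfloor\eta n\rfloor$ gives $\phi\le\eta^{-1}\max(\log(n/\delta)/n,\,5\theta)$. In $\psi$, the terms with $k\le\eta n$ are at most $8\theta\log(1/\eta)$ by (9). The others are at most $\log n/(\eta n)$. ∎

Suppose the scores are drawn independently from a nondegenerate law with finite variance. By the strong law of large numbers, the hypothesis holds almost surely for all large $n$, with $\eta$ depending on the law. For uniform, normal, exponential and Pareto scores, $\nu$ has order $1$, $\log n$, $\log^2n$ and $n^{2/a}$ in probability. This gives the first four rows of Table 1.

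In particular, consider normal scores, which Gleich and Lim use in their item-response experiment. They need only the order of samples required for a connected comparison graph, although their coherence is unbounded.

### 6.3 Scores on two scales

Let $\sqrt n$ be a large even integer, let $n^{-1/2}\le v\le1$, and take $\delta=1/2$. Give $\sqrt n$ items the scores $\pm n^{1/4}$ and the others the scores $\pm\sqrt v$, with balanced signs in both groups. Normalization changes squared scores by a factor of at most two, and we may take $c=0$.

Here $\theta\asymp n^{-1/2}$ for every $v$. Taking $k=n/2$ shows that $\phi\lesssim n^{-1/2}$ as well. In $\psi$, the term $k=\sqrt n$ is at least $n^{-1/2}\log(1/(8v))$. By (9) and $V(n/2)\ge nv/4$, no term exceeds a constant times $n^{-1/2}\log(2/v)$. Hence
$$n^2p_{1/2}(s)\asymp n^{3/2}\log(2/v).$$
While the coherence stays of order $\sqrt n$, the sample count takes every order between $n\nu$ and $n\nu\log n$.

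No single row explains this. At rate $C'n^{-1/2}$, with high probability every item has at least $h=\lceil C'\sqrt n/4\rceil$ neighbors at each of the two middle scores. Using $h$ of each, its own equations in $\Lambda U=UJ$ have a solution of squared norm $\lesssim(s_i^2+1/v)/h$. For a large constant $C'$ this is less than $1$. Yet when $v=n^{-1/2}$, recovery needs a rate larger by a factor of order $\log n$, because these rows cannot be combined into one contraction.

## 7 Conclusion

The sampling rate needed to recover a matrix of score differences by nuclear norm minimization is, up to an absolute constant, the largest of $\theta$, $\phi$ and $\psi$, capped at one. All three lower bounds come from the two Hall inequalities of Lemma 2. The certificate of Section 5 shows that any other obstruction costs at most a constant factor.

The constant in our upper bound is large, and we have not determined the threshold for failure probabilities below $e^{-1/\theta}$. Like the theorem of Gleich and Lim, ours concerns exact comparisons. As they note, such data determine the scores whenever the comparison graph is connected. Theorem 6 measures how much more the convex program needs for each score vector. A similarly complete answer for noisy comparisons remains open.
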